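\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\HH{\mathcal{H}}
\newcommand\n{\mathbf{n}}
\newcommand\eps{\varepsilon}
\newcommand\DN{\mathrm{DN}}
\newcommand\NN{\mathrm{NN}}
\newcommand\dd{\,\mathrm{d}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Sharp Rates of Dirichlet-Neumann and Neumann-Neumann Methods for Energy-Regularized Elliptic Control with Curved and Rough Interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how the convergence factors of the Dirichlet-Neumann (DN) and Neumann-Neumann (NN) methods for $H^{-1}$-regularized elliptic control depend on a small regularization parameter $\nu$. We allow any dimension $d\ge2$, a $C^1$ conductivity and two Lipschitz subdomains, whose interface either avoids the outer boundary or meets it in a locally symmetric way, for instance smoothly at a right angle. If the interface is not flat, the optimal DN factor is bounded above and below by constant multiples of the largest Jones flatness number of the interface at scales up to $\sqrt\nu$. The optimal NN factor is comparable to its square. In particular, for $0<\gamma\le1$ the two factors are $O(\nu^{\gamma/2})$ and $O(\nu^\gamma)$ if and only if the interface is $C^{1,\gamma}$. For $C^2$ interfaces that avoid the boundary, or meet it with exact local mirror symmetry, we compute the leading terms of the optimal factors and relaxation parameters from the curvature and the conductivity.
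\end{abstract}

\section{Introduction}\label{sec:1}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with a positive conductivity $\kappa\in C^1(\overline\Omega)$. A control $u$ acts on a state $y$ through
\begin{equation}\label{eq:state}
-\Div(\kappa\nabla y)=u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega .
\end{equation}
Given a target $\hat y\in L^2(\Omega)$ and a weight $\nu>0$, we wish to minimize
\begin{equation}\label{eq:J}
J(y,u)=\frac12\|y-\hat y\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{H^{-1}(\Omega)}^2 .
\end{equation}
This energy regularization was analyzed in~\cite{NS}. Close tracking of the target calls for a small $\nu$, and in~\cite{LSY} it is tied to the mesh size by $\nu=h^2$. We therefore ask how fast the Dirichlet-Neumann (DN)~\cite{BW} and Neumann-Neumann (NN)~\cite{BGLV} methods solve~\eqref{eq:state}-\eqref{eq:J} as $\nu\to0$.

Gander and Lu~\cite{GL} analyzed both methods for $\kappa=1$, on an interval and on a square cut by a vertical line. On the interval they found the exact convergence ranges and the best relaxation parameters. On the square they gave a sufficient condition by Fourier analysis. The $L^2$ regularization is treated in~\cite{GKM}, and BDDC preconditioners for control problems in~\cite{LSY,AKR}. For general subdomains, the classical theory gives convergence for small enough relaxation parameters~\cite{QV}. Saito and Fujita~\cite{SF} obtained explicit rates for the Poisson equation from conditions comparing the shapes of the subdomains. The operator behind both iterations is of Neumann-Poincar\'e type, in the variational form described in~\cite{KPS}. The work closest to our upper bound is that of Beck, Canzani and Marzuola~\cite{BCM}, who estimate this operator for the planar screened Laplacian with small screening length, in order to study optimized Schwarz methods. Characterizations of boundary regularity by other singular integrals are given in~\cite{HMT,MMV}. We know of no earlier matching upper and lower bounds in $\nu$ for the DN and NN factors on general interfaces.

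Section~\ref{sec:2} states our assumption (H) on how the interface $\Gamma$ meets $\partial\Omega$, and defines a number $b(r)$ that measures how far $\Gamma$ is from hyperplanes at scales up to $r$. In Section~\ref{sec:3} we first extend the convergence criteria of~\cite{GL} to this setting. Our main result, Theorem~\ref{thm:main}, then says that under (H), for non-flat $\Gamma$ and small $\nu$, the optimal convergence factors satisfy
\[
\rho_\DN^\star\asymp b(\sqrt\nu),\qquad \rho_\NN^\star\asymp b(\sqrt\nu)^2 .
\]
Theorem~\ref{thm:curv} gives the exact leading constants for $C^2$ interfaces, under a stronger symmetry assumption (S) at $\overline\Gamma\cap\partial\Omega$. Both assumptions hold on the square of~\cite{GL}, and both are void if $\Gamma$ stays away from $\partial\Omega$. Section~\ref{sec:4} contains examples and closing comments.

\section{Energy Regularization and Interface Geometry}\label{sec:2}

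As in~\cite{NS}, we take $\|u\|_{H^{-1}(\Omega)}^2:=\int_\Omega\kappa|\nabla y|^2$. Then $J$ is a quadratic functional of $y\in V:=H_0^1(\Omega)$, and its minimizer solves
\begin{equation}\label{eq:opt}
-\nu\Div(\kappa\nabla y)+y=\hat y\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega .
\end{equation}

Let $\Omega$ be the disjoint union of two Lipschitz open sets $\Omega_1,\Omega_2$ and the nonempty interface $\Gamma=\Omega\cap\partial\Omega_1=\Omega\cap\partial\Omega_2$. The sets $\Omega_i$ need not be connected, so two-colored decompositions without cross points are included. We write $\n$ for the unit normal pointing into $\Omega_2$, and
\[
\eps:=\sqrt\nu,\qquad s(x):=\dist(x,\Gamma).
\]
Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the decomposition and on $\kappa$, but not on $\nu$. The following is assumed throughout.
\begin{itemize}
\item[(H)] For every $x\in\overline\Gamma\cap\partial\Omega$ there is a $C^{1,1}$ diffeomorphism $\Phi$ from a ball centered at $0$ onto a neighborhood of $x=\Phi(0)$, with these properties: $\Phi^{-1}(\Omega_1)$ lies in $\{x_d<0\}$, $\Phi^{-1}(\Omega_2)$ is its mirror image in $\{x_d=0\}$, and $\partial_d\Phi\perp\partial_j\Phi$ on $\{x_d=0\}$ for $j<d$.
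\end{itemize}
This holds if $\Gamma$ and $\partial\Omega$ are smooth near their intersection and meet at a right angle: build $\Phi$ from the flow of a vector field normal to $\Gamma$ and tangent to $\partial\Omega$. For the exact constants we will use a stronger form.
\begin{itemize}
\item[(S)] Each $\Phi$ in (H) can be chosen as a rigid motion, with $\kappa\circ\Phi$ even in $x_d$.
\end{itemize}

We call $\Gamma$ \emph{flat} if it coincides with a hyperplane near each of its points. Following Jones~\cite{Jones}, we define for $x\in\Gamma$
\[
\beta(x,r):=\frac1r\inf_{\Pi}\sup_{\tilde x\in\Gamma\cap B(x,r)}\dist(\tilde x,\Pi),
\]
where $\Pi$ runs over the hyperplanes through $x$, and we put
\[
b(r):=\sup_{x\in\Gamma,\ 0<t\le r}\beta(x,t)\le1,\qquad \omega(r):=b(r)+r .
\]

By compactness there are $r_0,L>0$ such that every $x\in\Gamma$ is of at least one of two kinds. At an \emph{inner point}, $B(x,r_0)\subset\Omega$. After a rigid motion taking $x$ to $0$, the set $\Omega_1$ is given in this ball by $\{(z,x_d):x_d<\phi(z)\}$, where $\phi:\R^{d-1}\to\R$ is $L$-Lipschitz. At a \emph{contact point}, $B(x,r_0)$ lies in one of finitely many neighborhoods from (H), so $\beta(x,r)\le Cr$. If $\Gamma$ is not flat, we arrange that some point near which $\Gamma$ is not planar is an inner point. Let $r_1$ be a small fixed multiple of $r_0$.

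Fix an even, smooth function $\eta$ of integral one, supported in $\{|z|<\ell\}$ with $\ell=(1+L^2)^{-1/2}$. Put $\phi_t:=t^{1-d}\eta(\cdot/t)*\phi$.

\begin{lemma}\label{lem:geo}
In the chart of an inner point, let $|z|\le r_1$, $\Lambda\ge1$ and $|h|\le\Lambda t\le r_1$. Then, at $z$,
\begin{gather}
t^{-1}|\phi-\phi_t|+|\partial_t\phi_t|+t|\nabla^2\phi_t|+t|\partial_t\nabla\phi_t|\le Cb(t),\label{eq:g1}\\
|\phi(z+h)-\phi(z)-\nabla\phi_t(z)\cdot h|\le C\Lambda^2t\,b(t).\label{eq:g2}
\end{gather}
Moreover,
\begin{equation}\label{eq:g3}
\omega(\Lambda t)\le C\Lambda\,\omega(t).
\end{equation}
If $\Gamma$ is not flat, then $b(t)\ge ct$ for $t\le r_1$. For $0<\gamma\le1$, we have $b(t)=O(t^\gamma)$ if and only if $\Gamma$ is $C^{1,\gamma}$.
\end{lemma}

\begin{proof}
There is a unit vector $(n',n_d)$ such that
\[
|n'\cdot h+n_d(\phi(z+h)-\phi(z))|\le tb(t)\qquad\text{for }|h|\le\ell t.
\]
If $|n_d|\ge1/(4+4L)$, division by $n_d$ gives an affine function $A$ with $|\phi-A|\le Ctb(t)$ on $B(z,\ell t)$. Otherwise $h=\ell tn'/|n'|$ gives $b(t)\ge\ell/2$, and the constant $A=\phi(z)$ has this property. The mollification reproduces affine functions, so~\eqref{eq:g1} follows by mollifying $\phi-A$. The argument is valid for $|z|\le2r_1$, and Taylor's formula for $\phi_t$ gives~\eqref{eq:g2}.

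By~\eqref{eq:g2} at $z=0$, inner points satisfy $\beta(x,\Lambda t)\le C\Lambda b(t)$. Together with the bound at contact points, this proves~\eqref{eq:g3}. Taking $\Lambda t=r_1$ at an inner point with $\beta(x,r_1)>0$ gives $b(t)\ge ct$.

The last claim is Campanato's classical criterion. If $b(t)\le Ct^\gamma$, then~\eqref{eq:g1} gives $|\nabla\phi_t-\nabla\phi|\le Ct^\gamma$ by integration in $t$, and also $|\nabla^2\phi_t|\le Ct^{\gamma-1}$. Taking $t=|z-\tilde z|$ shows $|\nabla\phi(z)-\nabla\phi(\tilde z)|\le C|z-\tilde z|^\gamma$. The converse follows from Taylor's formula.
\end{proof}

\section{Convergence Analysis of the DN and NN Methods}\label{sec:3}

We introduce the energy density $E(v):=\nu\kappa|\nabla v|^2+v^2$ and the forms
\[
a_i(v,w):=\int_{\Omega_i}\nu\kappa\nabla v\cdot\nabla w+vw,\qquad a:=a_1+a_2 .
\]
We abbreviate $a_i(v)=a_i(v,v)$ and $\|v\|^2=a(v,v)$. Let $V_0:=H_0^1(\Omega_1)\oplus H_0^1(\Omega_2)$, and let $\HH$ be its $a$-orthogonal complement in $V$. A function $v\in\HH$ solves the homogeneous equation in each $\Omega_i$, is determined by its trace on $\Gamma$, and minimizes $a_i$ for its boundary values. Testing with $s^jv$ in $\Omega_i$ gives $\int_{\Omega_i}s^jE(v)\le C\eps\int_{\Omega_i}s^{j-1}E(v)$, and hence
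\begin{equation}\label{eq:mom}
\int_{\Omega_i}s^jE(v)\le C\eps^ja_i(v),\qquad v\in\HH,\quad j=1,2 .
\end{equation}

Define a self-adjoint operator $K$ on $V$ by
\[
a(Kv,w)=a_1(v,w)-a_2(v,w).
\]
It equals $I$ on $H_0^1(\Omega_1)$ and $-I$ on $H_0^1(\Omega_2)$, so it leaves $\HH$ invariant. Let $K_\Gamma$ be its restriction to $\HH$, let $\mu_-$ and $\mu_+$ be the extreme points of the spectrum of $K_\Gamma$, and put $\delta:=\|K_\Gamma\|=\max|\mu_\pm|$.

Reflection in the charts and a partition of unity extend functions of $V|_{\Omega_i}$ to $V$, boundedly in both $L^2$ and $H^1$. Thus $a_1(v)$ and $a_2(v)$ are within a factor $C(1+\nu)$ of each other on $\HH$. It follows that $\delta<1$ for every $\nu$, and that $\delta\le1-c$ for $\nu\le1$.

We identify the interface error at iteration $n$ with its extension $e^n\in\HH$. The Dirichlet steps then return restrictions of $e^{n-1}$. In weak form, the remaining steps of the methods in~\cite{GL} are
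\begin{align*}
\text{DN:}&\quad a_2(e_2^n,w)=-a_1(e^{n-1},w), && e^n=(1-\theta)e^{n-1}+\theta e_2^n\ \text{ on }\Gamma,\\
\text{NN:}&\quad a_i(\psi_i^n,w)=a(e^{n-1},w), && e^n=e^{n-1}-\theta(\psi_1^n+\psi_2^n)\ \text{ on }\Gamma,
\end{align*}
for all $w\in V$. The forms $a_1$ and $a_2$ are represented by $\frac12(I+K)$ and $\frac12(I-K)$. The two iteration operators are therefore
\begin{equation}\label{eq:iter}
I-2\theta(I-K_\Gamma)^{-1}\qquad\text{and}\qquad I-4\theta(I-K_\Gamma^2)^{-1}.
\end{equation}
We call their norms $\rho_\DN(\theta)$ and $\rho_\NN(\theta)$. By self-adjointness, the worst error reduction in $n$ iterations is exactly $\rho^n$. A star marks the minimizing parameter and the minimal factor. This reduction is classical~\cite{QV}, and it gives the following criteria.

\begin{theorem}\label{thm:range}
For every $\nu>0$, the spectrum of $K_\Gamma$ contains $0$. We have $\rho_\DN(\theta)<1$ if and only if $0<\theta<1-\mu_+$, and $\rho_\NN(\theta)<1$ if and only if $0<\theta<(1-\delta^2)/2$. Furthermore,
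\begin{equation}\label{eq:star}
\begin{aligned}
\theta_\DN^\star&=\frac{(1-\mu_+)(1-\mu_-)}{2-\mu_+-\mu_-},&\qquad \rho_\DN^\star&=\frac{\mu_+-\mu_-}{2-\mu_+-\mu_-}\in\Big[\frac\delta3,\delta\Big],\\
\theta_\NN^\star&=\frac{1-\delta^2}{2(2-\delta^2)},& \rho_\NN^\star&=\frac{\delta^2}{2-\delta^2}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
By Rademacher's theorem, we may assume that $\Gamma$ has the tangent plane $\{x_d=0\}$ at $0\in\Gamma$. The function
\[
U(z,x_d)=z_1\big(|z|^2+(1+|x_d|)^2\big)^{-d/2}
\]
is even in $x_d$ and harmonic in both half-spaces, so $\Div(\operatorname{sgn}(x_d)\nabla U)=0$ in $\R^d$. Cutting it off far away gives a compactly supported $\tilde U$ with $\|\nabla(U-\tilde U)\|_{L^2}$ as small as we like. Let $v_r=\tilde U(\cdot/r)$. As $r\to0$, we have $(1_{\Omega_1}-1_{\Omega_2})(rx)\to-\operatorname{sgn}(x_d)$ almost everywhere, and $\|v_r\|_{L^2}/\|v_r\|\to0$. Dominated convergence gives
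\[
\limsup_{r\to0}\frac{\|Kv_r\|}{\|v_r\|}\le C\,\frac{\|\nabla(U-\tilde U)\|_{L^2}}{\|\nabla\tilde U\|_{L^2}} .
\]
Thus $0$ is in the spectrum of $K$, and hence in that of $K_\Gamma$.

The operators multiplying $\theta$ in~\eqref{eq:iter} therefore have the extreme spectral values $2/(1-\mu_\pm)$ for DN, and $4$ and $4/(1-\delta^2)$ for NN. For extreme values $0<\lambda_-\le\lambda_+$, the factor is $\max|1-\theta\lambda_\pm|$. It is below one exactly for $0<\theta<2/\lambda_+$, and it is smallest at $\theta=2/(\lambda_++\lambda_-)$. The bounds on $\rho_\DN^\star$ follow from $\mu_-\le0\le\mu_+$.
\end{proof}

It remains to find the size of $\mu_\pm$. For the upper bound we compare the two energies through a reflection of small distortion. This idea goes back to Ahlfors~\cite{Ahlfors} for planar harmonic functions. As in the Beurling-Ahlfors extension~\cite{BA}, we smooth at a scale equal to the distance from the interface.

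\begin{theorem}\label{thm:up}
For all sufficiently small $\nu$, we have $\delta\le C\big(b(\sqrt\nu)+\sqrt\nu\big)$.
\end{theorem}

\begin{proof}
Write $\omega_\eps=\omega(\eps)$ and let $c_0$ be a small constant. Since $\delta<1$, we may assume $\omega_\eps\le c_0$. Put $T:=c_0\eps/\omega_\eps\in[\eps,c_0]$. By~\eqref{eq:g3} and monotonicity,
\begin{equation}\label{eq:small}
\omega(t)\le C(1+t/\eps)\,\omega_\eps\le Cc_0\qquad\text{for }t\le CT .
\end{equation}

\emph{Step 1: local reflections.} Given $x_0\in\Gamma$, let $D=\Omega_2\cap B(x_0,r_1/2)\cap\{s<T\}$. We construct an injective, locally Lipschitz map $R:D\to\Omega_1$ such that
\begin{equation}\label{eq:R}
|R(x)-x|\le Cs(x),\qquad s(R(x))\ge cs(x),\qquad \dist\big(R'(x),\mathrm O(d)\big)\le C\omega(s(x)).
\end{equation}
At a contact point, conjugate the mirror reflection by $\Phi$. This gives a $C^{1,1}$ involution that fixes $\Gamma$, preserves $\partial\Omega$ and has an orthogonal differential on $\Gamma$. So~\eqref{eq:R} holds.

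At an inner point, let $x=(z,x_d)$ have height $t=x_d-\phi(z)\asymp s(x)$. We reflect $x$ in the tangent plane to the graph of $\phi_t$ above $z$:
\[
R(x):=x-\frac{2\,(x_d-\phi_t(z))}{1+|p|^2}\,(-p,1),\qquad p:=\nabla\phi_t(z).
\]
Since $t$ is a Lipschitz function of $x$, \eqref{eq:g1} gives
\begin{gather*}
x_d-\phi_t(z)=t+O(t\omega(t)),\qquad \nabla_xp=O(\omega(t)/t),\\
\nabla_x\big(x_d-\phi_t(z)\big)=(-p,1)+O(\omega(t)).
\end{gather*}
Hence $R'(x)$ is within $O(\omega(t))$ of the orthogonal reflection with normal $(-p,1)$. By~\eqref{eq:g2}, the point $R(x)$ has height $-t+O(t\omega(t))$. For small $c_0$, this proves $R(D)\subset\Omega_1$ and~\eqref{eq:R}.

Suppose $R(x)=R(\tilde x)$. Then the heights of $x$ and $\tilde x$ are within a factor two, and $|x-\tilde x|\le Ct$. By~\eqref{eq:g2}, the height along the segment $[x,\tilde x]$ is affine up to $O(t\omega(t))$, so it stays in $[t/3,3t]$. Along this segment $R'$ is therefore within $O(\omega(t))$ of one fixed orthogonal matrix. Thus $|R(x)-R(\tilde x)|\ge\frac12|x-\tilde x|$, and $x=\tilde x$.

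\emph{Step 2: gluing.} Take finitely many such pairs $(D_j,R_j)$ with centers $x_j$, and functions $\chi_j\in C_c^\infty(B(x_j,r_1/2))$ independent of $\nu$, such that $\sum\chi_j^2\le1$ with equality on $\overline\Gamma$. For $v\in\HH$, define
\[
w_j:=(\chi_jv)\circ R_j\ \text{ on }D_j,\qquad w:=(1-s/T)_+\sum_j\chi_jw_j\ \text{ on }\Omega_2 .
\]
Then $w\in H^1(\Omega_2)$ has the same boundary values as $v$. The product rule and the Cauchy-Schwarz inequality give the pointwise bounds
\[
E(w)\le(1+C\eps/T)\sum_j1_{D_j}E(w_j),\qquad \sum_jE(\chi_jv)\le(1+C\eps)E(v).
\]
Changing variables and using~\eqref{eq:small}, \eqref{eq:R} and the Lipschitz continuity of $\kappa$, we get
\[
\int_{D_j}E(w_j)\le\int_{\Omega_1}\big(1+C(1+s/\eps)\omega_\eps\big)E(\chi_jv).
\]
Since $\eps/T=\omega_\eps/c_0$, these bounds and~\eqref{eq:mom} yield
\[
a_2(v)\le a_2(w)\le(1+C\omega_\eps)a_1(v).
\]
Exchanging the subdomains, we conclude that $|a(Kv,v)|\le C\omega_\eps\|v\|^2$.
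\end{proof}

Conversely, fast convergence forces the interface to be close to hyperplanes. To show this, we test $K$ with a single layer potential and with a function that cancels the radial part of its kernel. The result is the difference between $\phi$ and an affine function.

\begin{theorem}\label{thm:low}
For all sufficiently small $\nu$, we have $b(\sqrt\nu)\le C(\delta+\sqrt\nu)$.
\end{theorem}

\begin{proof}
Let $r\le\eps$, and again write $\omega_\eps=\omega(\eps)$. Contact points satisfy $\beta(x,r)\le C\eps$, so we consider an inner point, placed at $0$.

\emph{Step 1: freezing the conductivity.} Put $m^2=1/(\nu\kappa(0))$ and $|w|_m^2=\int_{\R^d}|\nabla w|^2+m^2w^2$. The decaying fundamental solution $G$ of $-\Delta+m^2$ satisfies $\nabla G(x)=-k(|x|)x$, where
\begin{equation}\label{eq:k}
k(\varrho)=\int_0^\infty(4\pi t)^{-d/2}e^{-\varrho^2/(4t)-m^2t}\,\frac{\mathrm dt}{2t}>0 .
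\end{equation}
Let $C_1$ be a large constant depending only on $L$. Let $\lambda$ be a signed measure with bounded density on $\Gamma\cap B(0,C_1\eps)$, and let $f\in C_c^\infty(B(0,C_1\eps))$ vanish near its support. Set
\[
U=G*\lambda,\qquad F(x)=\int_\Gamma f(\tilde x)\,k(|x-\tilde x|)\,\n(\tilde x)\cdot(x-\tilde x)\dd S(\tilde x).
\]
We claim that
\begin{equation}\label{eq:test}
\Big|\int F\dd\lambda\Big|=\Big|\int_\Gamma f\,\partial_\n U\dd S\Big|\le C(\delta+\eps)\,|U|_m|f|_m .
\end{equation}
The equality is Fubini's theorem. For the inequality, note that $\int\nabla U\cdot\nabla w+m^2Uw=\int w\dd\lambda$ for all $w\in H^1(\R^d)$. The choice $w=(|x|-C_1\eps)_+^2U$ gives
\[
\int|x|^2\big(|\nabla U|^2+m^2U^2\big)\le C\eps^2|U|_m^2 .
\]
Let $v=\chi U\in V$, where $\chi\in C_c^\infty(B(0,r_0))$ is fixed and equals one near $0$. Since $|\kappa-\kappa(0)|+|1-\chi|\le C|x|$, we obtain
\[
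m^2a_i(v,w)=\int_{\Omega_i}\big(\nabla U\cdot\nabla w+m^2Uw\big)+O(\eps)|U|_m|w|_m,\qquad w\in V.
\]
For $w\in V_0$ the two integrals add up to zero. So the projection $v_0$ of $v$ onto $V_0$ satisfies $m\|v_0\|\le C\eps|U|_m$, and
\[
m\|Kv\|\le m\delta\|v\|+m\|v_0\|\le C(\delta+\eps)|U|_m .
\]
For $w=f$, the difference of the two integrals is $2\int_\Gamma f\,\partial_\n U\dd S$ by Green's formula. This proves~\eqref{eq:test}.

\emph{Step 2: choice of $f$ and $\lambda$.} We dilate by $1/r$ and keep the same names for the dilated objects. Inequality~\eqref{eq:test} is unchanged, with $m$ replaced by $rm$, so now $m\le C$. By~\eqref{eq:k}, $k$ is bounded below on bounded intervals and $|k^{(j)}(\varrho)|\le C\varrho^{-d-j}$ for $j\le2$, uniformly in $m$.

Write $X(z)=(z,\phi(z))$, and fix $|z_*|\le1$ and a number $M\ge10$. Below, only constants written $C_M$ depend on $M$. Let $\vartheta$ be a fixed smooth function of integral one supported in $\{3<|z|<5\}$. Let $\chi_0\in C_c^\infty(\R)$ be fixed and equal to one on $[-5L,5L]$. We take
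\[
f(x)=\frac{\vartheta(z)\chi_0(x_d)}{k(|X(z_*)-x|)},\qquad x=(z,x_d),
\]
so that $|f|_m\le C$.

Let $\lambda=\lambda_1-\lambda_2$, where $\lambda_1$ is the normalized surface measure on the graph over $\{|z-z_*|<1/M\}$. If $Mr\le\eps$, let $\lambda_2$ be the normalized surface measure on the graph over $\{M<|z|<M+1\}$. If $Mr>\eps$, let $\lambda_2=0$. In both cases the support conditions of Step 1 hold with $C_1$ independent of $M$. In the first case $\lambda$ has total mass zero, and in the second $m\ge c/M$. The trace and Poincar\'e inequalities thus give $|\int w\dd\lambda|\le C_M|w|_m$, that is, $|U|_m\le C_M$. Hence
\begin{equation}\label{eq:test2}
\Big|\int F\dd\lambda\Big|\le C_M(\delta+\eps).
\end{equation}

\emph{Step 3: from the average to a point value.} Let $\psi(z)=\phi(z)-\nabla\phi_1(0)\cdot z$. All scales used below are at most $C\eps$ in the original variables, so~\eqref{eq:g1} and~\eqref{eq:g2} hold with $C\omega_\eps$ in place of $b(t)$. Integration of~\eqref{eq:g1} gives
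\[
|\nabla\phi_t(z)-\nabla\phi_1(0)|\le C\omega_\eps(1+|\log t|)\qquad\text{for }|z|\le1 .
\]
Applying~\eqref{eq:g2} with $t=1$, $t=1/M$ and $t=M$, we find
\begin{equation}\label{eq:psi}
\begin{aligned}
|\psi(z)|&\le C\omega_\eps&&\text{for }|z|\le5,\\
|\psi(z)-\psi(z_*)|&\le C\omega_\eps M^{-1}\log M&&\text{for }|z-z_*|\le1/M,\\
|\psi(z)|&\le C\omega_\eps M\log M&&\text{for }|z|\le M+1,\text{ if }\lambda_2\ne0 .
\end{aligned}
\end{equation}
Put $Q(z,\zeta)=f(X(\zeta))\,k(|X(z)-X(\zeta)|)$ and $\tilde Q=\Div_\zeta((z-\zeta)Q)-Q$. Using $\n\dd S=(-\nabla\phi,1)\dd\zeta$ and then integrating by parts, we get
\begin{equation}\label{eq:F}
\begin{aligned}
F(X(z))&=\int Q(z,\zeta)\big[\phi(z)-\phi(\zeta)-\nabla\phi(\zeta)\cdot(z-\zeta)\big]\dd\zeta\\
&=\psi(z)\int Q(z,\zeta)\dd\zeta+\int\psi(\zeta)\tilde Q(z,\zeta)\dd\zeta .
\end{aligned}
\end{equation}
Here we used that the bracket does not change when $\phi$ is replaced by $\psi$.

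For $|z|\le2$, both $Q$ and $\tilde Q$ are bounded and Lipschitz in $z$, uniformly in $\zeta$. For $M<|z|<M+1$, we have $|Q|\le CM^{-d}$ and $|\tilde Q|\le CM^{1-d}$. Since $d\ge2$, \eqref{eq:psi} and~\eqref{eq:F} show that $|F-F(X(z_*))|$ on the support of $\lambda_1$, and $|F|$ on the support of $\lambda_2$, are at most $C\omega_\eps M^{-1}\log M$. With~\eqref{eq:test2}, this gives
\[
|F(X(z_*))|\le C_M(\delta+\eps)+C\omega_\eps M^{-1}\log M .
\]

Our choice of $f$ makes $Q(z_*,\zeta)=\vartheta(\zeta)$. So $F(X(z_*))=\phi(z_*)-A(z_*)$, where the affine function
\[
A(z)=\int\vartheta(\zeta)\big[\phi(\zeta)+\nabla\phi(\zeta)\cdot(z-\zeta)\big]\dd\zeta
\]
does not depend on $z_*$. The number $\beta(0,r)$ of the original interface is at most $2\sup_{|z_*|\le1}|\phi(z_*)-A(z_*)|$. Taking the supremum over all points of $\Gamma$ and all $r\le\eps$, we arrive at
\[
\omega_\eps\le C_M(\delta+\eps)+C\omega_\eps M^{-1}\log M .
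\]
For a large fixed $M$, the last term is absorbed by the left-hand side.
\end{proof}

Theorems~\ref{thm:up} and~\ref{thm:low} leave a term of order $\sqrt\nu$ undecided, and we now compute it. Suppose that $\Gamma$ is $C^{1,1}$. Let $W=\nabla_\Gamma\n$ be the shape operator, which exists almost everywhere and is extended by $W\n=0$. Put $H=\operatorname{tr}W$ and $g=\partial_\n\log\kappa$. For $x\in\Gamma$, a unit tangent vector $\tau$ and $t\in[0,1]$, define
\begin{equation}\label{eq:q}
q(x,\tau,t):=-\frac{\sqrt{\kappa(x)}}2\,t\,\Big[H+g-W\tau\cdot\tau+t^2\Big(W\tau\cdot\tau-\frac g2\Big)\Big].
\end{equation}
Let $q_-\le0\le q_+$ be the essential infimum and supremum of $q$, and let $\bar q=\max|q_\pm|$.

\begin{theorem}\label{thm:curv}
If $\Gamma$ is $C^{1,1}$, then
\begin{equation}\label{eq:liminf}
\liminf_{\nu\to0}\frac{\mu_+}{\sqrt\nu}\ge q_+,\qquad \limsup_{\nu\to0}\frac{\mu_-}{\sqrt\nu}\le q_- .
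\end{equation}
If $\Gamma$ is $C^2$ and (S) holds, then $\mu_\pm=q_\pm\sqrt\nu+o(\sqrt\nu)$, and
\begin{align*}
\theta_\DN^\star&=\frac12-\frac{q_++q_-}4\sqrt\nu+o(\sqrt\nu),&\rho_\DN^\star&=\frac{q_+-q_-}2\sqrt\nu+o(\sqrt\nu),\\
\theta_\NN^\star&=\frac14-\frac{\bar q^{\,2}}8\,\nu+o(\nu),&\rho_\NN^\star&=\frac{\bar q^{\,2}}2\,\nu+o(\nu).
\end{align*}
\end{theorem}

\begin{proof}
\emph{Step 1: the first-order term.} Near any compact part of $\Gamma$, the normal reflection $R:x\pm s\n(x)\mapsto x\mp s\n(x)$ is bi-Lipschitz. At $x-s\n(x)$, its differential reverses $\n$ and acts on tangent vectors as $(I+sW)(I-sW)^{-1}$. Its Jacobian has modulus $1+2sH+O(s^2)$, and $\kappa\circ R=\kappa\,(1+2sg+o(s))$. Define
\[
P_i(w):=\int_{\Omega_i}s\Big[\nu\kappa\big((H+g)|\nabla w|^2-2W\nabla w\cdot\nabla w\big)+Hw^2\Big],
\]
where $H$, $g$, $W$ are taken at the foot point on $\Gamma$, and are set to zero outside the neighborhood. Let $w$ be supported in this neighborhood and obey the moment bounds~\eqref{eq:mom}. A change of variables gives
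\begin{equation}\label{eq:first}
\begin{aligned}
a_2(w\circ R)&=a_1(w)+2P_1(w)+o(\eps)\|w\|^2,\\
a_1(w\circ R)&=a_2(w)-2P_2(w)+o(\eps)\|w\|^2,
\end{aligned}
\end{equation}
uniformly in $w$.

Let $a^x$ and $P^x$ be the corresponding forms on the half-space $\{(z,s):s>0\}$, with all coefficients frozen at $x\in\Gamma$. The minimizer of $a^x$ with trace $h$ has the tangential Fourier transform $\hat h(\xi)e^{-\sigma s}$, where $\sigma^2=|\xi|^2+1/(\nu\kappa(x))$. For this function $w$, integration in $s$ gives $a^x(w)=\nu\kappa\int\sigma|\hat h|^2\dd\xi$ and
\begin{equation}\label{eq:symbol}
\begin{aligned}
-P^x(w)&=-\nu\kappa\int\frac{2H\sigma^2+g(\sigma^2+|\xi|^2)-2W\xi\cdot\xi}{4\sigma^2}\,|\hat h|^2\dd\xi\\
&=\eps\,\nu\kappa\int q\Big(x,\frac\xi{|\xi|},\frac1{\sigma\sqrt{\nu\kappa}}\Big)\,\sigma|\hat h|^2\dd\xi .
\end{aligned}
\end{equation}
We move functions between $\Omega_i$ and the half-space by normal coordinates at $x$. These are $(z,s)\mapsto X(z)\pm s\n(X(z))$, where $X$ parametrizes $\Gamma$ as a graph over its tangent plane at $x$. Their differential is within $O(|z|+s)$ of a fixed isometry.

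\emph{Step 2: proof of~\eqref{eq:liminf}.} Let $x\in\Gamma$ be a Lebesgue point of $W$, and let $w$ be the half-space minimizer with trace $h_0(z/\eps)$, for a fixed real Schwartz function $h_0$. Then $w$ is a fixed function of $(z,s)/\eps$ that decays rapidly together with its gradient. Move $w$ to both sides of $\Gamma$ and apply a fixed cutoff, to obtain $v\in V$ with $v=v\circ R$.

In normal coordinates, the coefficients of $a_i$ differ from those of $a^x$ by $O(|z|+s)$. So the projection $v_0$ of $v$ onto $V_0$ satisfies $\|v_0\|=O(\eps)\|v\|$. By~\eqref{eq:first} and the Lebesgue point property, $\tilde v=v-v_0\in\HH$ satisfies
\[
a(K\tilde v,\tilde v)=a_1(v)-a_2(v)+O(\eps^2)\|v\|^2=-2P^x(w)+o(\eps)\|v\|^2 ,
\]
while $\|\tilde v\|^2=(2+o(1))a^x(w)$. By~\eqref{eq:symbol}, the quotient $-P^x(w)/(\eps a^x(w))$ is an average of values of $q(x,\cdot,\cdot)$ that does not depend on $\eps$. Concentrating $\hat h_0$ near two opposite frequencies brings it arbitrarily close to any given value $q(x,\tau,t)$. This proves~\eqref{eq:liminf}.

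\emph{Step 3: the opposite bounds.} Assume that $\Gamma$ is $C^2$ and that (S) holds. Near $\overline\Gamma\cap\partial\Omega$ we let $R$ be the mirror reflection, which preserves the energy exactly, and we set $H$, $g$, $W$ to zero. Then $R$ is defined on a full strip $\{s<s_0\}$, and~\eqref{eq:first} holds there.

Let $v\in\HH$, and let $\chi$ be a fixed cutoff supported in this strip and equal to one near $\Gamma$. By~\eqref{eq:mom}, replacing $v$ by $\chi v$ changes $a_i$ and $P_i$ by $O(\eps^2)\|v\|^2$. By minimality, $a_i(v)\le a_i((\chi v)\circ R)$ for $i=1,2$. So~\eqref{eq:first} gives
\[
-2P_1(v)-o(\eps)\|v\|^2\le a(Kv,v)\le-2P_2(v)+o(\eps)\|v\|^2 .
\]
In particular $2a_i(v)=(1+O(\eps))\|v\|^2$. It now suffices to prove that, uniformly in $v\in\HH$,
\begin{equation}\label{eq:garding}
\eps\,(q_--o(1))\,a_i(v)\le-P_i(v)\le\eps\,(q_++o(1))\,a_i(v).
\end{equation}

We use the IMS localization, at scale $\sqrt\eps$. Take smooth $\chi_j$ supported in balls $B_j=B(x_j,3\sqrt\eps)$, $x_j\in\Gamma$, of bounded overlap, with $|\nabla\chi_j|\le C/\sqrt\eps$ and with $\sum\chi_j^2\le1$, where equality holds on $\{s\le\sqrt\eps\}$. Put $N_j^2=\int_{\Omega_i\cap B_j}(1+s^2/\eps^2)E(v)$. The product rule and~\eqref{eq:mom} give
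\begin{equation}\label{eq:ims}
\begin{gathered}
\sum_jN_j^2\le Ca_i(v),\qquad \sum_ja_i(\chi_jv)\le(1+C\sqrt\eps)\,a_i(v),\\
P_i(v)=\sum_jP_i(\chi_jv)+O(\eps^{3/2})\,a_i(v).
\end{gathered}
\end{equation}
Balls near $\overline\Gamma\cap\partial\Omega$ contribute nothing to the last sum. For the other balls, let $w_j$ be $\chi_jv$ in normal coordinates at $x_j$. Since $W$ and $\nabla\kappa$ are uniformly continuous,
\[
P_i(\chi_jv)=P^{x_j}(w_j)+o(\eps)N_j^2,\qquad a_i(\chi_jv)=a^{x_j}(w_j)+o(1)N_j^2 .
\]
For $\varphi$ in $H_0^1$ of the half-space, we undo the freezing and move $\chi_j$ onto $\varphi$. This gives
\[
a^{x_j}(w_j,\varphi)=a_i(v,\chi_j\varphi)+O(\sqrt\eps)N_j\,a^{x_j}(\varphi)^{1/2},
\]
and the first term on the right vanishes because $v\in\HH$. Hence the half-space minimizer $\tilde w_j$ with the trace of $w_j$ satisfies $a^{x_j}(w_j-\tilde w_j)\le C\eps N_j^2$. The second moments $\int s^2E$ of $w_j$ and $\tilde w_j$ are $O(\eps^2)N_j^2$, so the Cauchy-Schwarz inequality gives
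\[
|P^{x_j}(w_j)-P^{x_j}(\tilde w_j)|\le C\eps^{3/2}N_j^2 .
\]
Finally, \eqref{eq:symbol}, $a^{x_j}(\tilde w_j)\le a^{x_j}(w_j)$ and $q_-\le0\le q_+$ give
\[
\eps q_-\,a^{x_j}(w_j)\le-P^{x_j}(\tilde w_j)\le\eps q_+\,a^{x_j}(w_j).
\]
Summing over $j$ and using~\eqref{eq:ims} proves~\eqref{eq:garding}. Together with~\eqref{eq:liminf}, this gives the expansion of $\mu_\pm$. The other four expansions follow from~\eqref{eq:star}.
\end{proof}

\begin{remark}
For $\kappa=1$ and frequencies $|\xi|\gg\nu^{-1/2}$, the multiplier $\eps q$ in~\eqref{eq:symbol} is $-(H-W\tau\cdot\tau)/(2|\xi|)$ to leading order. Up to normalization, this is the known principal symbol of the harmonic Neumann-Poincar\'e operator, see~\cite[Section 2.3]{JKM} for $d=3$. The convergence factors are decided instead by the frequencies $|\xi|=O(\nu^{-1/2})$.
\end{remark}

We can now prove the main result.

\begin{theorem}\label{thm:main}
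Let $d\ge2$, let $\kappa\in C^1(\overline\Omega)$ be positive, and let the Lipschitz decomposition satisfy (H).
\begin{enumerate}
\item[(i)] If $\Gamma$ is not flat, there are $c,C,\nu_0>0$ such that for $0<\nu\le\nu_0$,
\[
c\,b(\sqrt\nu)\le\rho_\DN^\star\le C\,b(\sqrt\nu),\qquad c\,b(\sqrt\nu)^2\le\rho_\NN^\star\le C\,b(\sqrt\nu)^2 .
\]
\item[(ii)] For $0<\gamma\le1$, the following are equivalent: $\Gamma$ is $C^{1,\gamma}$; $\rho_\DN^\star=O(\nu^{\gamma/2})$ as $\nu\to0$; $\rho_\NN^\star=O(\nu^\gamma)$ as $\nu\to0$.
\item[(iii)] If $\rho_\DN^\star=o(\sqrt\nu)$ or $\rho_\NN^\star=o(\nu)$ along some sequence $\nu\to0$, then $\Gamma$ is flat and $\partial_\n\kappa=0$ on $\Gamma$.
\end{enumerate}
All three statements remain true with $\rho_\DN(\frac12)$ and $\rho_\NN(\frac14)$ in place of the optimal factors.
\end{theorem}

\begin{proof}
By~\eqref{eq:iter},
\[
\frac\delta2\le\rho_\DN(\tfrac12)\le\frac\delta{1-\delta},\qquad \rho_\NN(\tfrac14)=\frac{\delta^2}{1-\delta^2}.
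\]
With~\eqref{eq:star} and $\delta\le1-c$, both DN factors are comparable to $\delta$ and both NN factors to $\delta^2$. Theorems~\ref{thm:up} and~\ref{thm:low} give
\begin{equation}\label{eq:two}
\delta+\eps\asymp b(\eps)+\eps .
\end{equation}
Statement (ii) follows from~\eqref{eq:two} and Lemma~\ref{lem:geo}.

For (iii), suppose $\delta=o(\eps)$ along a sequence $\eps_j\to0$. Then $\omega(\eps_j)\le C\eps_j$ by~\eqref{eq:two}, and~\eqref{eq:g3} gives $\omega(r)\le Cr$ for every $r\le r_1$. So $\Gamma$ is $C^{1,1}$, and~\eqref{eq:liminf} forces $q_+=q_-=0$. Both coefficients of the polynomial~\eqref{eq:q} in $t$ must vanish. Hence, almost everywhere and for all $\tau$,
\[
W\tau\cdot\tau=g/2,\qquad H+g/2=0 .
\]
The first identity gives $H=(d-1)g/2$, and the second then gives $g=0$. Thus $W=0$, and the Lipschitz field $\n$ is locally constant.

For (i), statement (iii) gives $\delta\ge c\eps$ for small $\eps$, and Lemma~\ref{lem:geo} gives $b(\eps)\ge c\eps$. So~\eqref{eq:two} reduces to $\delta\asymp b(\eps)$.
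\end{proof}

\begin{remark}\label{rem:H}
Theorem~\ref{thm:up} fails without a condition at $\overline\Gamma\cap\partial\Omega$. Let $d=2$ and $\kappa=1$, and let $\Omega_1,\Omega_2$ be sectors with openings $\alpha_1>\alpha_2$ near an endpoint of a straight interface. Take the trace $h(\log r)$, where $r$ is the distance to the endpoint and $h$ is a slowly varying bump supported near $-\infty$. Extending it linearly in the angle gives $a_1\le\nu(1/\alpha_1+o(1))\int h^2$. The angular derivative alone gives $a_2\ge(\nu/\alpha_2)\int h^2$. Hence $\delta\ge(\alpha_1-\alpha_2)/(\alpha_1+\alpha_2)$ for every $\nu$, although $b=0$.
\end{remark}

\section{Examples}\label{sec:4}

We begin with the setting of~\cite{GL}: the unit square, $\kappa=1$ and $\Gamma=\{\alpha\}\times(0,1)$. Here $K_\Gamma$ is diagonal in the sine basis. With $\sigma_k^2=k^2\pi^2+\nu^{-1}$, its eigenvalues are
\[
\mu_k=\frac{\coth(\alpha\sigma_k)-\coth((1-\alpha)\sigma_k)}{\coth(\alpha\sigma_k)+\coth((1-\alpha)\sigma_k)}=\frac{\sinh((1-2\alpha)\sigma_k)}{\sinh\sigma_k},\qquad k\ge1 .
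\]
They tend monotonically to zero, so~\eqref{eq:star} applies with $\{\mu_-,\mu_+\}=\{0,\mu_1\}$. For $\nu=1$ and $\alpha=\frac13$ we get $\mu_1\approx0.0988$, and
\[
\theta_\DN^\star\approx0.474,\quad\rho_\DN^\star\approx0.052,\qquad\theta_\NN^\star\approx0.249,\quad\rho_\NN^\star\approx0.0049 .
\]
The larger factors $0.173$ and $0.046$ reported in~\cite{GL} include the index $k=0$, whose sine mode vanishes. As $\nu\to0$, both optimal factors are exponentially small in $\nu^{-1/2}$.

By Theorem~\ref{thm:main}, any bending of this interface away from its endpoints destroys the exponential rate. For $d=2$ and $\kappa=1$, formula~\eqref{eq:q} reads $q=-Ht^3/2$, where $H$ is the signed curvature. Let $H^\pm$ be its positive and negative parts. For a non-flat $C^2$ curve satisfying (S), Theorem~\ref{thm:curv} gives
\[
\rho_\DN^\star\sim\frac{\sqrt\nu}4\big(\max H^++\max H^-\big),\qquad \rho_\NN^\star\sim\frac\nu8\max H^2 .
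\]
If the curve is smooth except at one interior point, near which it is the graph of $|z|^{1+\gamma}$ with $0\le\gamma<1$, then $b(r)\asymp r^\gamma$. The two factors then have the exact orders $\nu^{\gamma/2}$ and $\nu^\gamma$. For a corner, $\gamma=0$, they do not tend to zero.

A varying conductivity also destroys the exponential rate. On a flat interface, $q=-t(1-t^2/2)\,\partial_\n\sqrt\kappa$, so under (S)
\[
\delta=(2/3)^{3/2}\max_\Gamma\big|\partial_\n\sqrt\kappa\big|\,\sqrt\nu+o(\sqrt\nu).
\]
The extreme value of $q$ occurs at $t^2=2/3$, that is, at the intermediate frequency $|\xi|=(2\nu\kappa)^{-1/2}$. If $\partial_\n\kappa\not\equiv0$, the lowest and highest frequencies therefore no longer determine $\delta$, as they do on the square with $\kappa=1$.

In summary, under (H) and for small $\nu$, the speed of both methods on a non-flat interface is set by its flatness at the layer width $\sqrt\nu$ and below. The standard parameters $\frac12$ and $\frac14$ already attain the optimal order, and the NN factor has the order of the square of the DN factor. These results concern the continuous iterations. They do not cover cross points, jumps of $\kappa$, or oblique contact with $\partial\Omega$, for which we have only the lower bound of Remark~\ref{rem:H}.

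\end{document}
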